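# Clustering at the Optimal Separation with Independent Blocks and Balanced Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ unknown distributions in $\mathbb R^n$, each with weight at least $w$ and variance at most $\sigma^2$ in every direction. The features are divided into known blocks. Within a component, different blocks are independent, while the features of one block may depend on each other arbitrarily. Suppose that no block carries more than a sufficiently high fixed power of $w$ as its share of the squared distance between two centers. We show that a separation of $C\sigma\sqrt{\log(1/w)}$ then suffices to learn the centers and classify new samples in polynomial time. For $w=1/\mathrm{poly}(k)$ this separation is optimal up to the constant. No moment beyond the second is needed.

The same method, without any balance condition, learns mixtures of Gaussians with known covariance $\sigma^2I$ at this separation. Earlier polynomial-time algorithms needed either a larger separation or comparable distances between all centers. Finally, we show that if the balance is only $k^{o(1)}$, no statistical query algorithm of polynomial complexity finds the centers, even when all features are independent.

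## 1 Introduction

A data set of $m$ objects with $n$ numerical features is often modeled as a sample from a mixture of $k$ distributions, one for each type of object. Documents described by their words and customers described by their purchases are the usual examples. Suppose for now that the types are equally frequent and have variance at most $\sigma^2$ in every direction. Even for Gaussians with known centers, the centers must in general be about $\sigma\sqrt{\log k}$ apart before an object's type can be recognized. Spectral algorithms need a distance polynomial in $k$. This paper concerns the gap between the two:

*How much must be assumed about the features for an efficient algorithm to cluster at separation $O(\sigma\sqrt{\log k})$?*

Dasgupta, Hopcroft, Kannan and Mitra [8] showed that spectral clustering survives dependence among the features. They require concentration only along *balanced* directions, those spread over many coordinates, and they assume that differences of centers are balanced. Their separation is $\sigma k^{3/2}$ times logarithmic factors. They ask whether their framework extends to heavy tails.

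For spherical Gaussians much more is known. Vempala and Wang [22] reached separation about $\sigma k^{1/4}$. Regev and Vijayaraghavan [21] identified $\sigma\sqrt{\log k}$ as the threshold for learning from polynomially many samples, and the moment methods of [15, 16, 17] reach it in quasi-polynomial time. Liu and Li [19] obtained polynomial time at separation $\sigma(\log k)^{1/2+\epsilon}$ for every fixed $\epsilon>0$. Diakonikolas and Kane [11] removed the $\epsilon$ when the largest distance between centers is comparable to the smallest. The last two algorithms use the exact law of the noise to construct unbiased estimates of tensor powers of the centers.

We reach the threshold in polynomial time without knowing the noise. It may differ between components, it may have infinite third moments, and it may be arbitrarily dependent inside each block of features. We require independence between blocks, and balance that is polynomial in $k$. In [8], balance serves to make projections concentrate. Here it lets us cut one sample into $O(\log k)$ pieces that are nearly independent and identically distributed.

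Our algorithm uses the pair test and the iterated tensor projections of Liu and Li. The obstacle in that method is that distant components have enormous tensor powers, whose fluctuations hide the nearby ones. We truncate the tensors, which can distort the distant components badly. However, the cross moment of two independent, identically distributed truncated copies is still positive semidefinite and of low rank, whatever the distortion. Moreover, each distant component is detected at a low tensor order, before the truncation affects it. These two facts remove any need to bound the largest distance.

## 2 Model and Result

There are $k\ge2$ distributions $P_1,\dots,P_k$ on $\mathbb R^n$, with centers $\mu_r$ and weights $w_r\ge w$. Thus $k\le 1/w$. Each sample is drawn independently, by choosing $r$ with probability $w_r$ and then drawing from $P_r$.

The coordinates are partitioned into blocks. We write $v[i]$ for the vector $v$ with all coordinates outside block $i$ set to zero. For a set $H$ of blocks, $v[H]=\sum_{i\in H}v[i]$. The *balance* of $v\neq0$ is
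$$\eta(v)=\frac{\|v\|}{\max_i\|v[i]\|}.$$
For blocks of size one this is the definition in [8]. Put
$$\Delta=\min_{r\ne s}\|\mu_r-\mu_s\|,\qquad \eta=\min_{r\ne s}\eta(\mu_r-\mu_s).$$
Throughout, $C$ is a sufficiently large absolute constant and $c>0$ is a small one.

**Mixture Model.** Each $P_r$ has the following properties.

1. Its variance in every direction is at most $\sigma^2$.
2. Under $P_r$, the blocks are mutually independent.

**Separation Condition.** The centers satisfy the following.

1. $\Delta\ge C\sigma\sqrt{\log(1/w)}$.
2. $\eta\ge w^{-C}$.

We count arithmetic operations on real numbers, and allow eigendecomposition and Gaussian sampling. The exponents in our bounds are large and have not been optimized.

### 2.1 Result

**Theorem 1.** *Under the conditions above, there is a polynomial-time algorithm that is given $k,w,\sigma$, the blocks and $n^2w^{-O(1)}$ samples, and with probability at least $0.9$ returns:*

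- *estimates with $\|\hat\mu_r-\mu_r\|\le w\sigma$ for all $r$, after relabeling;*
- *a polynomial-time classifier that, for every $r$, misclassifies a new sample from $P_r$ with probability at most $\exp(-c\min\{\Delta^2/\sigma^2,\eta^2\})$.*

In particular, if that minimum is at least $(2/c)\ln m$, the classifier labels $m$ new samples without any error with probability at least $1-1/m$.

Balance is unnecessary when samples already come in identically distributed pieces.

**Theorem 2.** *Suppose each sample is the sum of $\ell\ge C\log(1/w)$ observed vectors, which are independent and identically distributed given the component. Suppose each $P_r$ has variance at most $\sigma^2$ in every direction, and $\Delta\ge C\sigma\sqrt{\log(1/w)}$. Then the conclusions of Theorem 1 hold with $(n/w)^{O(1)}$ samples and with $\ell$ in place of $\eta^2$. Neither independent blocks of features nor balance is required.*

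*In particular, the centers of any mixture $\sum_rw_rN(\mu_r,\sigma^2I)$ with known $\sigma$ and $\Delta\ge C\sigma\sqrt{\log(1/w)}$ can be learned to accuracy $w\sigma$ in polynomial time.*

Theorem 2 also covers documents of fixed length $\ell$ whose words are drawn independently from a topic. The word counts in such a document are dependent.

The last result shows that some polynomial amount of balance is needed in Theorem 1, at least for *statistical query* algorithms. Such an algorithm sees the mixture only through expectations of functions with values in $[-1,1]$. Each answer may be wrong by an amount called the tolerance.

**Theorem 3.** *Let $k\ge8$ be a power of two, let $L\ge16\log_2k$ and $n\ge L^4$ be integers, and put $h=\log(k/2)/\log L$. There is a family of equal-weight mixtures of $k$ product distributions on $\{-1,1\}^n$, with $\sigma=1$ and $\Delta^2,\eta^2\ge L/4$, that has the following property. No algorithm making at most $n^{h/8}/100$ statistical queries of tolerance $n^{-h/8}$ estimates the centers with error less than $1/4$, with probability at least $1/2$, on every member of the family.*

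For $n=k$ and $L=k^{o(1)}$ this bound is superpolynomial.

**Relation to previous work.** With only a variance bound, polynomial-time clustering is known at separation about $\sigma/\sqrt w$ [12]. The efficient algorithms for product distributions in [5, 6, 9], including those for heavy tails, also use separation polynomial in $k$. For subgaussian components, sum-of-squares methods reach $\sigma k^\epsilon$ in time whose exponent grows as $\epsilon$ decreases [10, 16, 17]. We know of no earlier polynomial-time result at polylogarithmic separation for general mixtures of $0/1$ product distributions with balanced centers.

Theorem 1 does not contain the theorem of [8]. It drops their tail assumption and greatly lowers the separation, but it assumes independent blocks and uses more samples. Some restriction on dependence appears unavoidable. For Gaussians with an unknown bounded covariance, separation $k^\epsilon$ already requires statistical query complexity $n^{\Omega(1/\epsilon)}$ [14].

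Several ingredients besides those of [19] are borrowed. Cross moments of conditionally independent views are standard [2], and Chaudhuri and Rao [5] used correlations between disjoint coordinates to find the span of the centers. The pairwise clean-up follows [8]; see also [1]. Exact splitting of Gaussian samples is a known device [20]. Our approximate splitting lemma uses a replacement argument in the style of Le Cam [18]. Theorem 3 adapts the parity lower bounds of [3, 7] to well-separated centers.

**Example.** Let $e_1,\dots,e_k$ be normalized rows of an $n\times n$ Hadamard matrix, and let $P_r=N(\Delta e_r/\sqrt2,I)$ with equal weights. The coordinates are independent and $\eta^2=n/2$. The mutual information between a sample and its label is at most $\Delta^2/4$. By Fano's inequality, every classifier is correct with probability at most $(\Delta^2/4+\ln2)/\ln k$. Hence the order $\sqrt{\log k}$ in Theorems 1 and 2 cannot be lowered.

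## 3 Algorithm

We rescale so that $\sigma=1$. A *difference* is a vector $D=X-X'$, where $X,X'$ are independent samples. Its *type* is the pair $(r,s)$ of their components. Given the type, $D$ has independent blocks, mean $\mu_r-\mu_s$ and covariance at most $2I$. The main task is to decide from $D$ whether this mean is zero.

**Reduce** maps differences to a dimension $d=w^{-O(1)}$. **Split** turns one difference into $T$ vectors in $\mathbb R^d$, called views. **Test** forms tensor products of the views and compresses each product to at most $K$ dimensions, using maps learned by **Train**. The compressed products stay small when the mean is zero, and grow geometrically otherwise.

Let $\rho=O(w^{-2})$ be the bound in Fact 9 of the appendix. Set $K=k^2$, $p=w^2$ and $\delta=c_0w^8$, where $c_0$ is a small absolute constant. Then define
$$B=\left\lceil\frac{100K}{p\delta}\right\rceil,\qquad t=\lceil\ln B\rceil,\qquad T=2t,\qquad \Lambda=Bd,\qquad M=\Lambda^{40}.\tag{1}$$
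Note that $t=O(\log(1/w))$, whatever $d$ is. Each step below draws fresh samples.

**Algorithm 1: Reduce**

1. Compute the list of approximate centers given by Fact 9.
2. Assign each block independently and uniformly to $H_1$, $H_2$ or $H_3$. Let $E_a$ be the orthogonal projection onto the span of the vectors $y[H_a]$, for $y$ in the list.
3. Let $\chi(D)$ be the indicator that $\|E_1D\|\le12\rho$ and $\|E_2D\|\le12\rho$. Over $n^2w^{-O(1)}$ differences, average the matrix
$$\chi(D)\sum_{i,j\in H_3,\ i\ne j}D[i]D[j]^{\mathsf T},$$
regarded as a matrix on the coordinates of $H_3$.
4. Add the span of its top $k$ eigenvectors to the range of $E_3$. Return a $d\times n$ matrix $\Phi$ whose rows are an orthonormal basis of this space.

**Algorithm 2: Split$(D)$**

1. Set to zero every block of columns of $\Phi$ whose squared Frobenius norm exceeds $\theta=\Lambda^{-410}$. Call the result $\Psi$.
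2. Assign each block independently and uniformly to one of $S_1,\dots,S_T$. This choice is made anew in every call.
3. Return $Z_j=\kappa\,\Psi D[S_j]+g_j$ for $j\le T$. Here $\kappa=\sqrt{T/6}$, and the $g_j$ are independent $N(0,I/2)$ vectors.

Given linear maps $\Pi_1,\Pi_2,\dots$, the compressed products are
$$G_0=1,\qquad G_j=\Pi_j(G_{j-1}\otimes Z_j).$$
Their truncated extensions are
$$Y_j=(G_{j-1}\otimes Z_j)\cdot\mathbf 1\{\|G_{j-1}\|\le M\text{ and }\|Z_1\|,\dots,\|Z_j\|\le M\}.$$
We write $Y_j'$ for the same function of $Z_{t+1},\dots,Z_{t+j}$.

**Algorithm 3: Train and Test**

1. *Train.* For $j=1,\dots,t$, average $\frac12(Y_jY_j'^{\mathsf T}+Y_j'Y_j^{\mathsf T})$ over $\Lambda^{390}$ tuples of views. Let the rows of $\Pi_j$ be the top $K$ orthonormal eigenvectors of the average, or all of them if there are fewer.
2. *Test.* Answer "different" if $\|Z_j\|>\Lambda$ or $\|G_j\|>B$ for some $j\le t$. Otherwise answer "same".

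To *compare* two samples, we run Test on the views of their difference.

**Algorithm 4: Cluster**

1. Run Reduce. Then run Train on views produced by Split.
2. Draw $\lceil100/w^2\rceil$ samples and compare all pairs. Keep one representative of each resulting class.
3. Draw $N=n^2w^{-O(1)}$ samples. Give each the label of the first representative for which the comparison says "same", or an arbitrary label if there is none.
4. Compute $\hat\mu_r$ by applying the robust estimator of Fact 10 to the first $\lceil wN/4\rceil$ samples with label $r$.
5. For each pair $r,s$, put $u=\hat\mu_r-\hat\mu_s$ and $q=\max\{400,\max_i\|u[i]\|^2\}$. Greedily form disjoint groups $H$ of blocks with $q\le\|u[H]\|^2<2q$, until the remaining blocks carry less than $q$.
6. To classify $X$, let each group $H$ vote for the closer of $\hat\mu_r[H]$ and $\hat\mu_s[H]$ to $X[H]$. Return the label that wins a strict majority against every other label, if there is one.

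## 4 Proofs for Optimal Separation

We first show that Reduce preserves the distances between centers. We then show that the output of Split is almost indistinguishable from independent, identically distributed views. For such views, Theorem 8 in Section 5 shows that Test is accurate. The last two lemmas turn this test into estimates of the centers and a classifier.

**Lemma 4.** *With probability at least $0.97$, Reduce returns $\Phi$ with $d\le\rho+k$ and $\|\Phi v\|\ge\|v\|/4$ for every $v=\mu_r-\mu_s$.*

The proof is in the appendix. From now on we fix such a $\Phi$. Then $\Lambda=w^{-O(1)}$, with an exponent that does not depend on $C$. By taking $C$ large we may therefore assume
$$\eta\ge\Lambda^{420},\qquad \Delta\ge5e^{10}\sqrt{6T}.\tag{2}$$

Call a law on $\mathbb R^d$ *regular* if it is the law of $W+g$, where $\operatorname{Cov}W\preceq I/2$ and $g\sim N(0,I/2)$ is independent of $W$. To *censor* a view is to replace it by a special symbol when its norm exceeds $M$. Both Train and Test depend only on the censored views.

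**Lemma 5.** *For every type $(r,s)$ there is a regular law with the following properties. Its mean is zero if $r=s$, and has norm at least $e^{10}$ otherwise. The censored output of Split on this type is within total variation distance $\Lambda^{-400}$ of $T$ censored independent draws from this law.*

*Proof.* Let $v=\mu_r-\mu_s$. Since $\|\Phi\|_F^2=d$, Split deletes at most $d/\theta$ blocks. The part of $v$ on those blocks has norm at most $\sqrt{d/\theta}\,\|v\|/\eta\le\|v\|/20$. Hence
$$\|\Psi\|\le1,\qquad\|\Psi v\|\ge\|v\|/5.$$
Let $\alpha_i$ be the squared Frobenius norm of block $i$ of $\Psi$. Then $\alpha_i\le\theta$ and $\sum_i\alpha_i\le d$. The vectors $U_i=\Psi D[i]$ are independent, and their means $m_i$ satisfy
$$\|m_i\|^2\le\alpha_i\|v\|^2/\eta^2,\qquad \mathbf E\|U_i\|^2\le2\alpha_i+\|m_i\|^2.\tag{3}$$

A single view has the law of $W+g$, where $W=\kappa\sum_i\beta_iU_i$ and the $\beta_i$ are independent Bernoulli variables with mean $1/T$. We have
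$$\mathbf EW=\frac{\Psi v}{\sqrt{6T}},\qquad \operatorname{Cov}W\preceq\frac16\sum_i\mathbf EU_iU_i^{\mathsf T}\preceq\frac16\left(2+\frac{d\|v\|^2}{\eta^2}\right)I.\tag{4}$$
By (2), this mean has the required size. Put $R=\Lambda^{210}$.

*Case 1: $\|v\|\le R$.* By (4), the law of a single view is regular. We show that the $T$ views are nearly independent.

Let $\varphi$ be the density of $N(0,I/2)$. Its derivatives in a direction $y$ satisfy $\|\partial_y\varphi\|_1\le2\|y\|$ and $\|\partial_y^2\varphi\|_1\le4\|y\|^2$. Taylor's formula in $L^1$ therefore gives
$$\big\|\mathbf E\varphi(\cdot-\kappa U_i)-\varphi\big\|_1\le\epsilon_i:=2\kappa\|m_i\|+2\kappa^2\mathbf E\|U_i\|^2.\tag{5}$$

Consider signed measures on $(\mathbb R^d)^T$. Write convolution as multiplication, and write $1$ for the point mass at zero. Fix a block $i$. Let $\nu_j$ be the law of $\kappa U_i$ placed in position $j$, with zeros in the other positions, and put $a_j=(\nu_j-1)/T$.

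In Split, the contribution of block $i$ has law $1+\sum_ja_j$. For independent views it has law $\prod_j(1+a_j)$. The difference is
$$\prod_j(1+a_j)-1-\sum_ja_j=\sum_{l<j}a_la_j\prod_{l'<l}(1+a_{l'}).$$
Each $1+a_{l'}$ is a probability measure. The factors $a_l$ and $a_j$ act on different positions. So by (5), after convolution with the Gaussian noise in all positions, each term has norm at most $\epsilon_i^2/T^2$.

Replacing the blocks one at a time bounds the total variation distance by $\sum_i\epsilon_i^2$. In the present case (3) gives $\mathbf E\|U_i\|^2\le3\alpha_i$. Since $T,d\le\Lambda$,
$$\sum_i\epsilon_i^2\le\frac{8\kappa^2dR^2}{\eta^2}+72\kappa^4d\theta\le2T^2d\left(\frac{R^2}{\eta^2}+\theta\right)\le\Lambda^{-400}.$$
Censoring cannot increase this distance.

*Case 2: $\|v\|>R$.* We use the regular law $N(\mathbf EW,I/2)$. Its mean has norm $\lambda\ge\|v\|/\sqrt{150T}\ge2M$. Both this law and an actual view have variance at most $1+d\|v\|^2/\eta^2$ along the mean. By Chebyshev's inequality, either one escapes censoring with probability at most $600T(R^{-2}+d\eta^{-2})$. The two censored tuples are therefore within distance $1200T^2(R^{-2}+d\eta^{-2})\le\Lambda^{-400}$. ∎

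**Lemma 6.** *Suppose a comparison of new samples from $P_r$ and $P_s$ errs with probability at most $2\delta$, for all $r,s$. Then with probability at least $0.96$, steps 2–4 of Cluster give $\|\hat\mu_r-\mu_r\|\le w$ for all $r$, after relabeling. This uses only the bounds on the variances and weights.*

The proof is in the appendix.

**Lemma 7.** *In the mixture model of Section 2, suppose $\Delta\ge2$ and $\|\hat\mu_r-\mu_r\|\le1/2$ for all $r$. Then steps 5–6 of Cluster misclassify a new sample from any $P_r$ with probability at most $k\exp(1-\min\{\Delta^2,\eta^2\}/4000)$.*

*Proof.* Fix $s\ne r$ and put $v=\mu_r-\mu_s$. Since $\|u-v\|\le1$, we have $\|u\|\ge\|v\|/2$ and $q\le400+2\|v\|^2/\eta^2$. The number $J$ of groups thus satisfies
$$J\ge\frac{\|u\|^2}{2q}-\frac12\ge\frac{\min\{\Delta^2,\eta^2\}}{4000}-1.$$
In each group the two estimated centers are at least $20$ apart. A wrong vote therefore requires $X-\mu_r$ to have a component of size at least $9$ along $u[H]$. This has probability at most $1/81$.

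The votes are independent. So at least half of them are wrong with probability at most $2^J81^{-J/2}\le e^{-J}$. A union bound over $s$ completes the proof. ∎

*Proof of Theorem 1.* Fix $\Phi$ as in Lemma 4. There are $K$ types, each with probability at least $p$. Train uses at most $\Lambda^{391}$ tuples. By Lemma 5, their censored versions can be coupled with censored tuples of independent regular views, so that all agree except with probability $\Lambda^{-9}$.

Apply Theorem 8 to the regular views. With probability at least $1-\delta-\Lambda^{-9}\ge0.99$, the trained test errs on each type of actual difference with probability at most $\delta+\Lambda^{-400}\le2\delta$.

Lemma 6 now gives the centers, and Lemma 7 gives the classifier. The factor $ek$ in Lemma 7 is absorbed in the exponent, because $\min\{\Delta^2,\eta^2\}\ge C\log(1/w)$. The failure probabilities add up to at most $0.08$.

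Train works with matrices of order at most $Kd$ and uses $w^{-O(1)}$ samples. Every other step uses $n^2w^{-O(1)}$ samples and polynomial time. ∎

*Proof of Theorem 2.* Omit Reduce and take $d=n$ in (1). Subtract the pieces of two samples in pairs, and form $T$ disjoint groups of $\lfloor\ell/T\rfloor$ such differences. Let $Z_j$ be $\kappa$ times the sum of group $j$, plus $g_j$.

Each piece has covariance at most $I/\ell$. Given the type, the views are therefore independent, identically distributed and regular. Their mean is zero when $r=s$. Otherwise it has norm at least $\Delta/(2\sqrt{6T})\ge e^{10}$. Theorem 8 and Lemma 6 give the centers.

To classify a sample, concatenate its $\ell$ pieces and multiply by $\sqrt\ell$. This vector has independent blocks and covariance at most $I$. The new centers are an isometric image of the old ones, and their differences have balance $\sqrt\ell$. So Lemma 7 applies.

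Finally, let $X\sim N(\mu_r,I)$. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_\ell$ with average $\bar\gamma$, and put
$$X^{(a)}=X/\ell+(\gamma_a-\bar\gamma)/\sqrt\ell.$$
These vectors sum to $X$. They are jointly Gaussian and uncorrelated, and each has law $N(\mu_r/\ell,I/\ell)$. The algorithm can thus produce the required pieces itself. ∎

Theorem 3 is proved in the appendix.

## 5 A Testing Result

This section does not use the block model. It shows that logarithmically many views suffice to learn, without labels, a test for whether their common mean is zero. The nonzero means may be arbitrarily large.

**Theorem 8.** *Consider at most $K$ types, each with probability at least $p$. To each type attach a regular law on $\mathbb R^d$ whose mean is zero or has norm at least $e^{10}$. Let $0<\delta<1$, and define the parameters by (1). A tuple consists of $T$ independent draws from the law of a random, unobserved type.*

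*With probability at least $1-\delta$, Train returns maps with the following property. For every type, Test is correct on a new tuple with probability at least $1-\delta$, where the correct answer is "same" exactly when the mean is zero. The number of tuples and the running time are polynomial in $Kd/(p\delta)$.*

*Proof.* We use throughout that $\Lambda\ge B\ge100$ and $t\le2\ln B\le B$.

**What Train learns.** Condition on $\Pi_1,\dots,\Pi_{j-1}$. Let $p_\tau$ be the probability of type $\tau$, and let $a_{\tau,j}$ be the mean of $Y_j$ under that type. Given the type, $Y_j$ and $Y_j'$ are independent and identically distributed. Hence
$$\mathbf E\,Y_jY_j'^{\mathsf T}=\sum_\tau p_\tau a_{\tau,j}a_{\tau,j}^{\mathsf T}.\tag{6}$$
This matrix is positive semidefinite and has rank at most $K$, however strongly the truncation affects each type.

Since $\|Y_j\|\le M^2$, the empirical average has mean squared Frobenius error at most $M^8/\Lambda^{390}=\Lambda^{-70}$. Its error exceeds $\Lambda^{-31}$ with probability at most $\Lambda^{-8}$. Let $V_j$ be the row space of $\Pi_j$. By Fact 11, with probability at least $1-t\Lambda^{-8}\ge1-\delta$,
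$$\operatorname{dist}(a_{\tau,j},V_j)\le\sqrt{2\Lambda^{-31}/p}\le\Lambda^{-15}\qquad\text{for all }\tau\text{ and }j\le t.\tag{7}$$

Fix maps satisfying (7). Define $Q_0=1$ and $Q_j=\Pi_j(Q_{j-1}\otimes I)$. Each $Q_j$ has at most $K$ rows, and they are orthonormal. Also
$$G_j=Q_jZ^{(j)},\qquad\text{where }Z^{(j)}=Z_1\otimes\dots\otimes Z_j.$$
Now fix a type, and let $\lambda$ be the norm of its mean. By independence,
$$\mathbf E\,Z^{(j)}Z^{(j)\mathsf T}\preceq(1+\lambda^2)^jI.\tag{8}$$

**Mean zero.** If $\lambda=0$, then $\mathbf E\|G_j\|^2\le K$ and $\mathbf E\|Z_j\|^2\le d$. Test errs with probability at most $t(K/B^2+d/\Lambda^2)\le2K/B\le\delta$.

**Very large means.** If $\lambda\ge2\Lambda$, Chebyshev's inequality gives $\|Z_1\|>\Lambda$ except with probability $\Lambda^{-2}\le\delta$.

**The remaining means.** Suppose $e^{10}\le\lambda<2\Lambda$, and write the mean as $\lambda u$. Let $J$ be the least integer with $\lambda^J\ge B^{10}$. Then $J\le t$ and $\lambda^J\le2\Lambda^{11}$, so
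$$(1+\lambda^2)^{J/2}\le\lambda^Je^{t/(2\lambda^2)}\le\Lambda^{12}.\tag{9}$$
We show that $\|G_J\|>B$ with high probability. The behavior of this type at later levels does not matter.

First we check that truncation has little effect at levels $j\le J$. By (8) and (9), the indicator in $Y_j$ vanishes with probability at most
$$(K+td)\Lambda^{24}/M^2\le\Lambda^{-54}.$$
The untruncated vector $G_{j-1}\otimes Z_j$ has mean $\lambda^jy_j$, where $y_j=(Q_{j-1}u^{\otimes(j-1)})\otimes u$. Its inner product with any unit vector has $L^2$ norm at most $\Lambda^{12}$. By the Cauchy–Schwarz inequality,
$$\|a_{\tau,j}-\lambda^jy_j\|\le\Lambda^{12}\Lambda^{-27}=\Lambda^{-15}.$$
Together with (7) and $\lambda\ge1$, this gives $\operatorname{dist}(y_j,V_j)\le2\Lambda^{-15}$.

Next we check that the compressions preserve $u^{\otimes J}$. Since $Q_ju^{\otimes j}=\Pi_jy_j$,
$$\|Q_ju^{\otimes j}\|^2=\|Q_{j-1}u^{\otimes(j-1)}\|^2-\operatorname{dist}(y_j,V_j)^2.$$
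Hence the vector $z=u^{\otimes J}-Q_J^{\mathsf T}Q_Ju^{\otimes J}$ satisfies $\|z\|^2\le4t\Lambda^{-30}\le\Lambda^{-24}$. Writing $\xi_j=\langle Z_j,u\rangle$, we have
$$\langle G_J,Q_Ju^{\otimes J}\rangle=\prod_{j\le J}\xi_j-\langle Z^{(J)},z\rangle.\tag{10}$$
By (8) and (9), the last term has $L^2$ norm at most $1$. Its absolute value exceeds $B$ with probability at most $B^{-2}$.

It remains to bound the product from below. Each $\xi_j$ has mean $\lambda$ and variance at most $1$, so $\Pr(|\xi_j|\le\lambda/2)\le4/\lambda^2$. Because of its Gaussian summand, $\xi_j$ has density at most $1/\sqrt\pi$. Thus $\mathbf E|\xi_j|^{-1/2}\le1+4/\sqrt\pi\le4$. By Cauchy–Schwarz,
$$\mathbf E|\xi_j|^{-1/4}\le(2/\lambda)^{1/4}+4/\lambda\le\lambda^{-1/5}.$$
Independence and Markov's inequality now give
$$\Pr\Big(\Big|\prod_{j\le J}\xi_j\Big|\le2B\Big)\le(2B)^{1/4}\lambda^{-J/5}\le(2B)^{1/4}B^{-2}\le1/B.$$
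Since $\|Q_Ju^{\otimes J}\|\le1$, equation (10) shows that $\|G_J\|>B$ except with probability $B^{-1}+B^{-2}\le\delta$. ∎

## 6 Conclusion

Theorems 1 and 3 leave a gap in the balance. For equal weights, a large fixed power of $k$ suffices, while $k^{o(1)}$ does not suffice for statistical query algorithms. It is natural to ask whether balance $k^\epsilon$ allows running time $(nk)^{O(1/\epsilon)}$.

Our algorithm must also be told the blocks, and we do not know whether this can be avoided. Finally, a practical algorithm would need much smaller exponents, and preferably a sample size nearly linear in $n$.

## Appendix

### Estimation and Linear Algebra Facts

**Fact 9 (list decoding [4]; see also [12]).** *Suppose a mixture in $\mathbb R^n$ has weights at least $w$ and component covariances at most $I$. There is a number $\rho\ge1$ with $\rho=O(w^{-2})$ for which the following holds. From $nw^{-O(1)}$ samples, a polynomial-time algorithm returns at most $\rho$ vectors. With probability at least $0.99$, every center is within distance $\rho$ of one of them.*

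The cited results give better bounds on both the list size and the error. We apply them with each component in turn regarded as the inliers, and take a union bound.

**Fact 10 (robust mean estimation [13]).** *Let $\epsilon$ be smaller than an absolute constant. Take at least $(n\log(2n)+\log(1/\beta))/\epsilon$ independent samples from a distribution with covariance at most $I$. Let an adversary inspect them and replace at most an $\epsilon$ fraction. A polynomial-time algorithm then estimates the mean to within $O(\sqrt\epsilon)$, with probability at least $1-\beta$.*

**Fact 11.** *Let $A=\sum_\tau p_\tau a_\tau a_\tau^{\mathsf T}$ have rank at most $K$, with all $p_\tau\ge0$. Let $\hat A$ be symmetric with $\|\hat A-A\|\le\gamma$, and let $V$ be the span of its top $K$ eigenvectors. Then $p_\tau\operatorname{dist}(a_\tau,V)^2\le2\gamma$ for every $\tau$.*

*Proof.* For a unit vector $x\perp V$, Weyl's inequality gives
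$$p_\tau\langle a_\tau,x\rangle^2\le x^{\mathsf T}Ax\le\lambda_{K+1}(\hat A)+\gamma\le2\gamma.\qquad∎$$

### Proof of Lemma 4

Assume that the list of Fact 9 is correct. Let $v=\mu_r-\mu_s\ne0$. The quantity $\|v[H_a]\|^2$ has mean $\|v\|^2/3$ and variance at most $\|v\|^4/\eta^2$. So except with probability $432k^2/\eta^2\le0.01$,
$$\|v[H_a]\|\ge\|v\|/2\qquad\text{for all }r,s,a.$$
Fix such a partition.

Call $v$ *long* if $\|v\|\ge8\rho$, and *short* otherwise. The vector $v[H_a]$ is within $2\rho$ of the range of $E_a$. Hence every long $v$ has $\|E_av\|\ge\|v\|/4$. Taking $a=3$ proves the claim for long vectors.

Let $\pi_{rs}$ be the probability that $\chi(D)=1$ for type $(r,s)$. The two conditions defining $\chi$ are independent, and $\mathbf E\|E_a(D-v)\|^2\le2\rho$. Chebyshev's inequality gives $\pi_{rs}\ge1/2$ for short $v$. It also gives $\pi_{rs}\le(128\rho/\|v\|^2)^2$ when $\|v\|\ge96\rho$. Thus every type satisfies
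$$\pi_{rs}\|v\|^4\le(96\rho)^4,\qquad\pi_{rs}\|v\|^2\le(96\rho)^2.\tag{11}$$

Given the type, $\chi(D)$ and the blocks in $H_3$ are independent. The matrix in step 3 therefore has expectation $A-A'$, where, with $v=\mu_r-\mu_s$ in each term,
$$A=\sum_{r,s}w_rw_s\pi_{rs}\,v[H_3]v[H_3]^{\mathsf T},\qquad A'=\sum_{r,s}w_rw_s\pi_{rs}\sum_{i\in H_3}v[i]v[i]^{\mathsf T}.$$
The rank of $A$ is at most $k$. By balance and (11), $\|A'\|\le(96\rho)^2/\eta^2\le w^2/128$.

By independence of the blocks, one term of the average has expected squared Frobenius norm at most
$$\max_{r,s}\pi_{rs}(\|v\|^2+2n)^2=O(\rho^4+n^2).$$
So $n^2w^{-O(1)}$ samples make the sampling error at most $w^2/128$, with probability at least $0.99$.

Apply Fact 11 with $\gamma=w^2/64$. A short $v$ has coefficient at least $w^2/2$ in $A$, so $v[H_3]$ is within $1/4$ of the top eigenspace. Since $\|v\|\ge1$, we get $\|\Phi v\|\ge\|v\|/2-1/4\ge\|v\|/4$. ∎

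### Proof of Lemma 6

Let $N_0=\lceil100/w^2\rceil$. Call a sample $x$ *reliable* if, for every $s$, its comparison with a new sample from $P_s$ errs with probability at most $\sqrt\delta$. By Markov's inequality, a sample is unreliable with probability at most $2k\sqrt\delta$.

Step 2 may miss a component, make a wrong comparison, or draw an unreliable sample. The total probability of these events is at most
$$ke^{-wN_0}+2\delta N_0^2+2kN_0\sqrt\delta\le0.01,$$
provided $c_0$ is small. Otherwise we obtain exactly one reliable representative of each component.

Each sample in step 3 is then mislabeled with probability at most $k\sqrt\delta$. With probability at least $0.99$, the number of mislabeled samples is at most
$$b=100k\sqrt\delta\,N\le100\sqrt{c_0}\,w^3N.$$
With probability at least $0.99$, every component supplies at least $wN/2$ samples. Every label is then used at least $N'=\lceil wN/4\rceil$ times.

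The first $N'$ samples labeled $r$ arise from the first $N'$ samples actually drawn from $P_r$ by at most $b$ replacements. Moreover, $b/N'\le400\sqrt{c_0}\,w^2$. Apply Fact 10 with $\epsilon=400\sqrt{c_0}\,w^2$ and $\beta=0.01/k$. Each estimate has error $O(c_0^{1/4}w)$, which is at most $w$ for small $c_0$. The four failure probabilities add up to at most $0.04$. ∎

### Proof of Theorem 3

Write $k=2^q$, and choose $a_1,\dots,a_L\in\mathbb F_2^q$ independently and uniformly. Consider two properties.

1. For each $x\ne0$, at least $L/4$ of the inner products $\langle a_i,x\rangle$ equal $1$.
2. No nonempty set $F\subseteq[L]$ with $|F|\le h$ has $\sum_{i\in F}a_i=0$.

By Hoeffding's inequality, the first fails with probability at most $ke^{-L/8}<1/2$. The second fails with probability at most $L^h/k=1/2$. Fix vectors that have both properties.

For an injection $S:[L]\to[n]$, define a mixture with one component for each $x\in\mathbb F_2^q$. In component $x$ the coordinates are independent signs. Coordinate $S(i)$ has mean $\frac12(-1)^{\langle a_i,x\rangle}$, and all other coordinates have mean zero. Property 1 gives $\Delta^2,\eta^2\ge L/4$.

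Let $f:\{-1,1\}^n\to[-1,1]$ be a query, with Fourier coefficients $\hat f$. Its expectation under this mixture differs from its expectation under the uniform distribution by
$$\sum_{F\ne\emptyset:\ \sum_{i\in F}a_i=0}2^{-|F|}\hat f(S(F)).$$
Choose $S$ uniformly. If $|F|=j$, Parseval's identity gives $\mathbf E_S\hat f(S(F))^2\le\binom nj^{-1}$. By property 2, the displayed difference therefore has $L^2$ norm at most
$$\sum_{h<j\le L}\binom Lj\binom nj^{-1/2}\le\sum_{j>h}(L^2/n)^{j/2}\le2n^{-h/4}.$$
It exceeds the tolerance with probability at most $4n^{-h/4}$.

Now run the algorithm, answering each query with its expectation under the uniform distribution. The queries and the output are independent of $S$. With probability at least $0.96$, all these answers are valid for the mixture indexed by $S$.

An estimate of any center with error less than $1/4$ determines the range of $S$, as the set of coordinates with absolute value above $1/4$. An output independent of $S$ finds this range with probability at most $\binom nL^{-1}$. The average success probability is therefore at most $0.04+\binom nL^{-1}<1/2$. ∎
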